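# Turning Up the Noise: A Direct Proof of the Density Bound for Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hess, Piatkowski and Morik control false discoveries in Boolean matrix factorization by bounding the probability that Bernoulli noise contains a large dense tile. Their proof leaves the probabilistic work to Hoeffding's inequality. We prove the same bound from first principles by checking the sign of one first derivative. As the noise level rises towards the density threshold, the probability of each dense outcome grows by at least the same factor as the claimed bound, and at the threshold the bound is trivial. The argument needs no concentration inequality, exponential moment, relative entropy or parameter optimization. It also proves their coherence bound, with the same constants and without Bernstein's inequality.

## 1 Introduction

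A Boolean matrix factorization describes binary data by a few blocks of rows and columns, called tiles. Before interpreting a tile, one would like to know whether noise alone could have produced it. Hess, Piatkowski and Morik [6] answer this question with their main theorem, the *density bound*. They complement it with a *coherence bound* and use the two to select the rank of a factorization.

Their proof of the density bound is short because it cites Hoeffding's inequality [7]. That citation contains the difficulty: for a tile covering the whole matrix, the theorem *is* Hoeffding's inequality for the binomial distribution. A simpler proof must therefore simplify this part without losing the constant in the exponent.

We do so by letting the noise level vary and differentiating the ratio between the probability of a single outcome and the desired bound. This note provides:

- a complete proof of the density bound whose only analytic estimate is $t(1-t)\le 1/4$;
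- a proof of the coherence bound by the same computation;
- a comparison with the known proofs, showing which steps disappear.

## 2 Background

We follow the notation of [6]. An $m\times n$ *Bernoulli matrix* $B$ with parameter $p\in[0,1]$ has independent binary entries, each equal to one with probability $p$. We also call $p$ the *noise level*. The number of ones in a binary vector $x$ is written $|x|$, and we set $0^0=1$.

**Definition 2.1 (dense tile).** A *tile* is a pair of nonzero vectors $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$, which select columns and rows. Its *size* is $(|x|,|y|)$, and its *density* in $B$ is
$$\frac{y^\top Bx}{|x||y|}.$$
The tile is *$\delta$-dense* if its density is at least $\delta$.

A *filling* of $N$ cells assigns a zero or a one to each cell. If the cells are independent with noise level $t$, a given filling with $k$ ones has probability
$$w(t)=t^k(1-t)^{N-k}. \tag{2.1}$$
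For every $t\in[0,1]$, these probabilities sum to one over all fillings.

## 3 Bounding Tiles in Noise

### 3.1 The Density Bound

A fixed tile is dense with probability at most one, whatever the noise level. We transfer this trivial bound from level $\delta$ to level $p$.

**Theorem 3.1 (density bound [6]).** *Let $B$ be an $m\times n$ Bernoulli matrix with parameter $p$. For $p\le\delta\le1$ and integers $1\le a\le n$ and $1\le b\le m$, the probability that $B$ has a $\delta$-dense tile with $|x|\ge a$ and $|y|\ge b$ is at most*
$$\binom na\binom mb\exp\big(-2ab(\delta-p)^2\big). \tag{3.1}$$

*Proof.* Fix a tile of size $(a,b)$ and a filling of its $N=ab$ cells with $k\ge\delta N$ ones. For $p<t<\delta$,
$$\frac{d}{dt}\ln\Big(w(t)\,e^{2N(\delta-t)^2}\Big)=\frac{k-Nt}{t(1-t)}-4N(\delta-t)\ \ge\ 0, \tag{3.2}$$
since $k-Nt\ge N(\delta-t)>0$ and $t(1-t)\le 1/4$. The function inside the logarithm is continuous on $[p,\delta]$, so
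$$w(p)\,e^{2N(\delta-p)^2}\le w(\delta).$$
Sum over all fillings with at least $\delta N$ ones. The right-hand sides total at most one, so the tile is $\delta$-dense with probability at most $e^{-2N(\delta-p)^2}$.

The density of a larger tile is the average of the densities of its subtiles of size $(a,b)$, because each cell lies in equally many of them. If it is $\delta$-dense, then so is one of these subtiles. Adding the probabilities over the $\binom na\binom mb$ tiles of size $(a,b)$ gives (3.1). ∎

Logarithms are taken only for $0<t<1$, so the proof includes the cases $p=0$ and $\delta=1$.

**Remark (the range of $\delta$).** The statement in [6] allows every $\delta\in[0,1]$. However, its use of Hoeffding's inequality requires $\delta\ge p$, and the statement is false for every pair $\delta<p$. To see this, take $a=n$ and $b=m$ and let $mn\to\infty$. The probability tends to one by the law of large numbers, whereas (3.1) tends to zero. Theorem 3.1 thus covers every pair $(p,\delta)$ for which the statement holds.

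The application to false discoveries in [6] truncates the difference in the exponent at zero. With $\max\{\delta-p,0\}$ in place of $\delta-p$, Theorem 3.1 extends to all $\delta\in[0,1]$, since the bound is then at least one for $\delta<p$.

### 3.2 The Coherence Bound

The second theorem of [6] concerns the largest number of ones shared by two columns. For $n\ge2$, put
$$\eta(B)=\max_{i\ne j}\langle B_{\cdot i},B_{\cdot j}\rangle.$$
Again we divide the probability of a filling by the desired bound and differentiate.

**Theorem 3.2 (coherence bound [6]).** *Let $B$ be an $m\times n$ Bernoulli matrix with parameter $p$. For every $\mu>p^2$,*
$$\mathbb P\big(\eta(B/\sqrt m)\ge\mu\big)\le\binom n2\exp\left(-\frac32\,m\,\frac{(\mu-p^2)^2}{2p^2+\mu}\right). \tag{3.3}$$

*Proof.* The event says that two columns share at least $\mu m$ ones, so we may assume $\mu\le1$. The entrywise product of two fixed distinct columns consists of $N=m$ independent cells with noise level $p^2$. Put
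$$g(t)=\frac{3(\mu-t)^2}{2(2t+\mu)}.$$
For a filling with $k\ge\mu m$ ones and $p^2<t<\mu$,
$$\frac{d}{dt}\ln\Big(w(t)\,e^{mg(t)}\Big)=\frac{k-mt}{t(1-t)}-m(\mu-t)\,\frac{3(t+2\mu)}{(2t+\mu)^2}\ \ge\ 0.$$
Indeed, the first term is at least $m(\mu-t)/t$. The subtracted term is at most $m(\mu-t)/t$, because
$$(2t+\mu)^2-3t(t+2\mu)=(\mu-t)^2\ge0.$$
By continuity on $[p^2,\mu]$ and $g(\mu)=0$, we obtain $w(p^2)\,e^{mg(p^2)}\le w(\mu)$. Summing over these fillings bounds the probability for one pair of columns by $e^{-mg(p^2)}$. There are $\binom n2$ pairs. ∎

## 4 Theoretical Comparison of the Proofs

The reduction to tiles of size $(a,b)$ and the union bound are retained from [6], with averaging in place of repeated deletion of rows and columns. The simplification lies in the remaining claim: the number $S$ of ones in $N$ cells satisfies
$$\mathbb P(S\ge\delta N)\le e^{-2N(\delta-p)^2}. \tag{4.1}$$
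We compare complete proofs of (4.1), including the lemmas they rely on. Several pass through the relative entropy
$$\mathrm{KL}(\delta\|p)=\delta\ln\frac\delta p+(1-\delta)\ln\frac{1-\delta}{1-p}$$
and then need Pinsker's inequality $\mathrm{KL}(\delta\|p)\ge2(\delta-p)^2$.

| Proof | Steps leading to (4.1) |
|---|---|
| Exponential moments [7], on which [6] relies | Apply Markov's inequality to $e^{\lambda S}$. Factor the expectation. Prove $\ln(1-p+pe^\lambda)\le\lambda p+\lambda^2/8$ by a second derivative and Taylor's theorem. Optimize $\lambda$. |
| Chvátal [4]; Impagliazzo and Kabanets [8] | Bound the tail by a weighted sum with a free parameter. Evaluate the sum. Optimize the parameter to obtain $\mathrm{KL}$. Prove Pinsker's inequality. |
| Likelihood ratio or encoding [2, 10, 11] | Show that $w(\delta)/w(p)$ increases with $k$. Evaluate it at $k=\delta N$ to obtain $\mathrm{KL}$. Sum over fillings. Prove Pinsker's inequality. |
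| Section 3.1 | Check the sign in (3.2). Sum over fillings. |

The third proof is the simplest earlier one known to us. Its final step alone takes a differentiation of the same length as (3.2). Applying that differentiation directly to $w$ treats every $k\ge\delta N$ at once. The separate monotonicity argument in $k$ and the intermediate entropy bound both disappear. Since we never divide by $p$ or $1-\delta$, the endpoints need no separate treatment either.

The sharper entropy exponent of Chernoff [3] remains available. For $0<p\le\delta<1$, omitting the estimate $t(1-t)\le1/4$ gives
$$\ln\frac{w(\delta)}{w(p)}\ge N\int_p^\delta\frac{\delta-t}{t(1-t)}\,dt=N\,\mathrm{KL}(\delta\|p).$$
Hence (3.1) also holds with $\mathrm{KL}(\delta\|p)$ in place of $2(\delta-p)^2$.

## 5 Related Work

Theorems 3.1 and 3.2 are due to Hess, Piatkowski and Morik [6]. Sun and Nobel [14] had earlier studied the size and significance of submatrices of ones in Bernoulli matrices, together with an error-tolerant variant.

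Inequality (4.1) is classical and goes back to Okamoto [12] and Hoeffding [7]. Mulzer [11] surveys five proofs of Chernoff's bound. Janson [9] derives the binomial Bernstein bound underlying Theorem 3.2 from the entropy exponent by a comparison of second derivatives. The stability argument of Steinke and Ullman [13] and the short symmetrization proof given by Cerf [1, Sec. 8] lose a constant factor in the exponent, so they do not yield (3.1).

The closest work is Chen's likelihood ratio method [2] and the encoding proof of Morin, Mulzer and Reddad [10, Sec. 6.1]. Mulzer [11, Sec. 3.4] attributes the latter to discussions with Devroye, Lugosi and Morin. The idea of comparing the probabilities of one outcome at levels $p$ and $\delta$ comes from this work.

Differentiating in the Bernoulli parameter and using $t(1-t)\le1/4$ is the textbook proof of Pinsker's inequality [5, Lemma 11.6.1]. The derivative of $\ln w$ is the Bernoulli score function, which also underlies the Margulis–Russo formula (see [1, Sec. 5]). Our contribution is to merge the comparison of outcomes and the differentiation into a single step, for both bounds. We are not aware of this form in print, although so elementary an argument may have been noticed before.

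## 6 Conclusions

The density bound and the coherence bound hold for the same reason. For every outcome that reaches the threshold, the ratio of its probability to the claimed bound is nondecreasing as the noise level rises to that threshold. One derivative verifies this in each case, with the original constants. The argument uses the explicit Bernoulli probabilities (2.1), which the noise model of [6] provides. It does not by itself give Hoeffding's or Bernstein's inequality for general bounded variables.

## References

[1] R. Cerf. The pivotal set of a Boolean function. arXiv:2405.19541, 2024.

[2] X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

[4] V. Chvátal. The tail of the hypergeometric distribution. *Discrete Math.*, 25:285–287, 1979.

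[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[6] S. Hess, N. Piatkowski, and K. Morik. The trustworthy pal: Controlling the false discovery rate in Boolean matrix factorization. In *Proc. SIAM International Conference on Data Mining*, pages 405–413, 2018. arXiv:1907.00697.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[8] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *Proc. APPROX/RANDOM*, pages 617–631, 2010.

[9] S. Janson. Large deviation inequalities for sums of indicator variables. arXiv:1609.00533, 2016 (written in 1994).

[10] P. Morin, W. Mulzer, and T. Reddad. Encoding arguments. *ACM Comput. Surv.*, 50(3):46:1–46:36, 2017.

[11] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

[12] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10:29–35, 1959.

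[13] T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.

[14] X. Sun and A. B. Nobel. On the size and recovery of submatrices of ones in a random binary matrix. *J. Mach. Learn. Res.*, 9:2431–2453, 2008.
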